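\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb{X}_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Inverse-Wishart Posteriors for Spiked Eigenvalues:\\ Exact Bias and Sharp Contraction Rates in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $k$ leading eigenvalues of a Gaussian covariance matrix under an inverse-Wishart prior. For a model with $K$ spikes and $p\ge n$, Lee, Park, Kim and Lee (2024) gave the posterior contraction rate $\sqrt{K^3/n}+\sqrt d$, where $d=p\lambda_{0,K+1}/(n\lambda_{0,k})\to0$, assuming $K^3=o(n)$ and $p=o(n^2)$. We improve the rate to $\sqrt{\log(2k)/n}+k/n+d$ for every $k=o(n)$ and every $p$. This follows from an explicit formula for the posterior bias, which remains valid for non-vanishing $d$ up to a phase transition of the posterior. Without any eigengap, we give a necessary and sufficient condition for posterior consistency. We then construct a bias correction that attains the minimax rate $\sqrt{\log(2k)/n}$ and has asymptotically exact coverage. It applies down to the Baik--Ben Arous--P\'ech\'e threshold and allows $k$ proportional to $n$. In contrast, the two existing corrections leave a bias of order $d^2$, and their coverage tends to zero when $\sqrt n\,d^2\to\infty$.
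\end{abstract}

\section{Introduction}

The leading eigenvalues of a covariance matrix measure the variation carried by its principal components. When the dimension $p$ is comparable to or larger than the sample size $n$, the sample eigenvalues are biased, and inference must account for this bias. The standard setting for the problem is the spiked covariance model, in which the first few population eigenvalues $\lambda_{0,1}\ge\lambda_{0,2}\ge\cdots$ stand apart from the others.

The frequentist theory is well developed when $p/n$ converges. A spike separates from the sample bulk only above a threshold, now called the BBP threshold (Baik et al., 2005; Baik and Silverstein, 2006). Above it, the sample eigenvalue has an explicit limit and Gaussian fluctuations (Paul, 2007; Bai and Yao, 2012). Mestre (2008) and Bai and Ding (2012) used the empirical Stieltjes transform to estimate population eigenvalues. For Gaussian data, Hu et al.\ (2020) proved asymptotic normality of the Bai--Ding estimator with $o(n^{1/3})$ spikes. Divergent spikes were treated by Wang and Fan (2017) and Cai et al.\ (2020).

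On the Bayesian side, Gao and Zhou (2016) and Silin (2017) proved Bernstein--von Mises theorems for eigenvalues when $p$ is small relative to $n$. Lee et al.\ (2024) analyzed the inverse-Wishart posterior with $p>n$ allowed, found that it inflates the eigenvalues, and proposed two corrections. Their Theorem 3.4 concerns $K$ well-separated spikes with $p\lambda_{0,K+1}/(n\lambda_{0,K})\to0$, $K^3=o(n)$ and $p=o(n^2)$. For the largest relative error among the first $k\le K$ eigenvalues, it gives the rate
\begin{equation}\label{eq:old}
\sqrt{\frac{K^3}{n}}+\sqrt{\frac{\lambda_{0,K+1}}{\lambda_{0,k}}\Big(\frac pn\vee1\Big)}.
\end{equation}
The rate given there for the corrected posteriors is no faster. Kim et al.\ (2025) and Kim and Lee (2026) later introduced other priors, sampled by Markov chain Monte Carlo, with posterior expected error of order $n^{-1/2+\eta}+\lambda_{0,k}^{-1}\sqrt{p/n}$ for any small $\eta>0$. They assume a fixed number of spikes, a bounded bulk, $p/n\to\infty$ and $\lambda_{0,k}\gtrsim p/n$.

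In this work we find the location and the spread of the inverse-Wishart posterior of an eigenvalue, conditionally on the data and for any $p$ (Theorem \ref{thm:cond}). We then strengthen the contraction theorem of Lee et al.\ (2024) in three ways. First, we remove the eigengap condition and characterize consistency (Theorem \ref{thm:nogap}). Second, under a weak gap condition we identify the bias up to an error of order $\sqrt{\log(2k)/n}$, which gives the sharp form of \eqref{eq:old} (Theorem \ref{thm:exact} and Corollary \ref{cor:rate}). The bias formula holds up to a phase transition that can occur far above the BBP threshold (Proposition \ref{prop:phase}). Third, we give a correction with the minimax rate $\sqrt{\log(2k)/n}$ (Theorem \ref{thm:corr} and Proposition \ref{prop:lower}). For a flat bulk and $p\ge n$, it requires a spike of order $\sqrt{p/n}$, where the earlier Bayesian results require at least $p/n$. It still uses independent draws from a conjugate posterior.

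The analysis does not expand in powers of $p/(n\lambda_{0,k})$. Both the sample covariance matrix and a posterior draw of the precision matrix are Wishart, so one theorem on an isolated Wishart eigenvalue can be applied twice. The limit laws in that theorem have the classical form found in the frequentist works above. Since the second application has a random population spectrum, we prove a version whose bounds are uniform in the spectrum and the dimension.

Section \ref{sec:model} describes the model. Section \ref{sec:main} presents the correction, the analysis of the bias and the contraction rates. Section \ref{sec:cover} treats credible intervals, and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{Spiked Covariance Model and Separation Conditions}\label{sec:model}

Let $\X=(X_1,\dots,X_n)$ be independent observations from $N_p(0,\Sigma_0)$, and let $S_n=\sum_iX_iX_i^\top/n$. We write $\lambda_l(\cdot)$ for the $l$th largest eigenvalue and $\lambda_{0,l}=\lambda_l(\Sigma_0)>0$. The targets are $\lambda_{0,1},\dots,\lambda_{0,k}$, and $p$, $k$ and $\Sigma_0$ may depend on $n$. The model of Lee et al.\ (2024) requires, for some $K\ge k$ and a constant $C_0>1$,
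\begin{equation}\label{eq:lee}
\frac{p\lambda_{0,K+1}}{n\lambda_{0,K}}\to0,\qquad \frac{\lambda_{0,l}}{\lambda_{0,l+1}}>C_0\quad(l=1,\dots,K).
\end{equation}
Our results are stated in terms of
\[
r_l=l+\sum_{j>l}\frac{\lambda_{0,j}}{\lambda_{0,l}},\qquad
h_l=\sum_{j\ne l}\frac{\lambda_{0,j}}{\lambda_{0,l}-\lambda_{0,j}},\qquad
g_l=\sum_{j\ne l}\Big(\frac{\lambda_{0,j}}{\lambda_{0,l}-\lambda_{0,j}}\Big)^2 .
\]
The number $r_l=\sum_j\min(1,\lambda_{0,j}/\lambda_{0,l})$ is nondecreasing in $l$ and at most $p$. For $l=1$ it is the effective rank, which governs the error of $S_n$ (Koltchinskii and Lounici, 2017).

\begin{assumption}[Separation]\label{as:sep}
The eigenvalues $\lambda_{0,1},\dots,\lambda_{0,k}$ are simple. For a constant $\delta\in(0,1)$,
\[
\max_{l\le k}g_l\le(1-\delta)n\quad\text{and}\quad\alpha_n^2\log(2k)=o(n),\quad\text{where }
\alpha_n=1\vee\max_{l\le k,\ j\ne l}\frac{\lambda_{0,j}}{|\lambda_{0,l}-\lambda_{0,j}|}.
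\]
\end{assumption}

For $\Sigma_0=\diag(\lambda,1,\dots,1)$ with $\lambda>1$ and $p\to\infty$, the assumption reads $(\lambda-1)^2\ge(p-1)/\{(1-\delta)n\}$. This is the BBP condition with an arbitrarily small fixed margin. The assumption also covers $\lambda_{0,j}=j^{-a}$ with $a>1/2$ and $k^2\log(2k)=o(n)$, for any $p$.

Under \eqref{eq:lee}, the $j$th summand of $h_l$ is $O\{\min(1,\lambda_{0,j}/\lambda_{0,l})\}$ for $l\le k$. Hence
\begin{equation}\label{eq:leeimp}
\alpha_n\lesssim1,\qquad\max_{l\le k}(|h_l|+g_l)\lesssim r_k\lesssim k+p\lambda_{0,K+1}/\lambda_{0,k},
\end{equation}
so \eqref{eq:lee} implies Assumption \ref{as:sep} whenever $k\le cn$ for a small constant $c$.

We use the prior $IW_p(A_n,\nu_n)$ with density proportional to $|\Sigma|^{-\nu_n/2}\exp\{-\tr(\Sigma^{-1}A_n)/2\}$, where $A_n$ is positive definite. Unless stated otherwise, the hyperparameters are nonrandom and $\nu_n>2p$. The posterior $\pi(\cdot\mid\X)$ is $IW_p(A_n+nS_n,\nu_n+n)$. Put
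\[
N=n+\nu_n-2p,\qquad m=N+n-1,\qquad\rho_n=\frac{\|A_n\|(n+p)}{\lambda_{0,k}(n+r_k)},
\]
where $\|\cdot\|$ is the spectral norm. The ratio $\rho_n$ compares the scale of the prior with that of $\Sigma_0$. If $\|A_n\|=O(1)$, then $\rho_n=O(1)$ when $\lambda_{0,p}$ is bounded below, and also under \eqref{eq:lee} when $\lambda_{0,K+1}$ is bounded below.

\section{Bayesian Inference of Spiked Eigenvalues}\label{sec:main}

\subsection{Bias Correction in Posterior Eigenvalues}

Let $\psi_1\ge\dots\ge\psi_n\ge0$ be the eigenvalues of the Gram matrix $(X_i^\top X_j)_{i,j\le n}$. The nonzero $\psi_j$ are the nonzero eigenvalues of $nS_n$. Define
\[
H_l=\sum_{j\le n,\ j\ne l}\frac{\psi_l}{\psi_l-\psi_j},\qquad
G_l=\sum_{j\le n,\ j\ne l}\Big(\frac{\psi_l}{\psi_l-\psi_j}\Big)^2 .
\]
The correction rests on two approximations, made precise in Theorem \ref{thm:cond} and Lemma \ref{lem:sample}:
\begin{equation}\label{eq:two}
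\frac{\psi_l}{\lambda_l(\Sigma)}\,\Big|\,\X\approx N\big(m-H_l,\,2(m-G_l)\big),\qquad
\frac{\psi_l/\lambda_{0,l}-H_l}{\sqrt{2G_l}}\approx N(0,1).
\end{equation}
For the usual choice $\nu_n=2p+O(1)$, the centers $m-H_l$ and $H_l$ add up to $2n+O(1)$. Thus the sample eigenvalue $\psi_l/n$ is approximately the harmonic mean of the true and the posterior eigenvalue. On the reciprocal scale, the posterior doubles the bias of the sample.

Matching the centers in \eqref{eq:two} requires $m=2H_l$, while matching the variances requires $m=2G_l$. We therefore correct in two steps. First, we choose $\nu_n$ so that
\begin{equation}\label{eq:nu}
m=2\max(n,G_1,\dots,G_k),\qquad\text{that is,}\qquad\nu_n=2p+1+2\max_{l\le k}(G_l-n)_+.
\end{equation}
Second, we transform each posterior draw $\Sigma$ into
\begin{equation}\label{eq:star}
\lambda_l^*(\Sigma)=\frac{\psi_l}{H_l}\exp\Big(-\frac{\sqrt{2G_l}}{H_l}\,Z_l\Big),\qquad
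Z_l=\frac{\psi_l/\lambda_l(\Sigma)-(m-H_l)}{\sqrt{2(m-G_l)}},\qquad l\le k.
\end{equation}
If some $H_l\le0$, an event of vanishing probability under Assumption \ref{as:sep}, we leave the draw unchanged. The center $\hat\lambda_l=\psi_l/H_l$ is the estimator of Bai and Ding (2012). A single value of $\nu_n$ serves all $k$ eigenvalues, and the total number of spikes is not needed.

\subsection{Theoretical Analysis of the Posterior Bias}

The first approximation in \eqref{eq:two} requires no model for the data. Let $\Phi$ be the standard normal distribution function, and let $\omega$ be the increasing function $\omega(\varepsilon)=\varepsilon\log(2+1/\varepsilon)$. Put
\[
\hat\alpha_l=1\vee\max_{j\le n,\ j\ne l}\frac{\psi_l}{|\psi_l-\psi_j|},\qquad\hat\rho_l=\frac{\|A_n\|(m+p)}{\psi_l}.
\]

\begin{theorem}\label{thm:cond}
Let the data be arbitrary, and let $A_n$ and $\nu_n$ be possibly data-dependent with $N\ge n/2$. Suppose that $\psi_l$ is positive and simple, and that $G_l\le(1-\delta)m$ with $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta$, such that for $1\le u\le cm/\hat\alpha_l^2$,
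\[
\pi\Big(\Big|\frac{\psi_l}{\lambda_l(\Sigma)}-(m-H_l)\Big|>C(\sqrt{mu}+\hat\rho_l)\,\Big|\,\X\Big)\le Ce^{-u}.
\]
Moreover, with $Z_l$ as in \eqref{eq:star},
\[
\sup_{s\in\mathbb R}|\pi(Z_l\le s\mid\X)-\Phi(s)|\le C\Big\{\omega\Big(\frac{\hat\alpha_l}{\sqrt m}\Big)+\frac{\hat\rho_l}{\sqrt m}\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:cond}. The condition $N\ge n/2$ admits some improper priors, but the posterior is proper. The theorem places $\lambda_l(\Sigma)$ near
\[
\frac{\psi_l}{m-H_l}=\frac{\psi_l}{N-\sum_{j\ne l}\psi_j/(\psi_l-\psi_j)}.
\]
Keeping only the first-order contribution of the bulk gives $(\psi_l/N)\{1+\sum_{j>K}\psi_j/(N\psi_l)\}$. This is essentially the approximation that Lee et al.\ (2024) derived from their Theorem 3.2.

\subsection{Posterior asymptotic analysis}

From now on the data are Gaussian, and $O_P$ and $o_P$ refer to the joint law of $\X$ and a posterior draw $\Sigma$. A loss $D(\Sigma)$ is $O_P(\epsilon_n)$ if and only if $\pi(D(\Sigma)>M_n\epsilon_n\mid\X)\to0$ in probability for every $M_n\to\infty$. These bounds are therefore posterior contraction rates in the usual sense. We begin with a result that needs no eigengap.

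\begin{theorem}\label{thm:nogap}
Let $\Sigma_0$ be arbitrary, and suppose that $k$, $\nu_n-2p$ and $\rho_n$ are all $o(n)$.
\begin{enumerate}
\item[(a)] If $r_k=o(n)$, then
\[
\max_{l\le k}\Big|\frac{\lambda_l(\Sigma)}{\lambda_{0,l}}-1\Big|=O_P\Big(\sqrt{\frac{r_k}n}+\frac{\nu_n-2p+\rho_n}{n}\Big).
\]
\item[(b)] If $\liminf r_k/n>0$, then $\pi\{\lambda_k(\Sigma)\ge(1+c)\lambda_{0,k}\mid\X\}\to1$ in probability for some $c>0$.
\end{enumerate}
Hence the posterior is consistent for the first $k$ eigenvalues in relative error if and only if $\sum_{j>k}\lambda_{0,j}=o(n\lambda_{0,k})$.
\end{theorem}

The proof is in Appendix \ref{app:nogap}. Since $r_k\le K+p\lambda_{0,K+1}/\lambda_{0,k}$, the term $\sqrt{r_k/n}$ is already at most \eqref{eq:old}. With separation, the error can be split into an explicit bias and a much smaller fluctuation.

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{as:sep} holds, $\rho_n=o(n)$, and
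\begin{equation}\label{eq:thr}
\max_{l\le k}\frac{(n+h_l)^2}{n-g_l}\le(1-\delta)m.
\end{equation}
Then
\[
\max_{l\le k}\Big|\frac{\lambda_l(\Sigma)}{\beta_l\lambda_{0,l}}-1\Big|=O_P\Big(\sqrt{\frac{\log(2k)}n}+\frac{\rho_n}n\Big),
\qquad\text{where }\beta_l=\frac{n+h_l}{N-1-h_l}.
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Suppose that \eqref{eq:lee} holds, $k=o(n)$, $\nu_n-2p=o(n)$ and $\rho_n=O(\sqrt n)$. Let $b_n=\max_{l\le k}|2h_l-(\nu_n-2p)|/n$. Then
\[
\max_{l\le k}\Big|\frac{\lambda_l(\Sigma)}{\lambda_{0,l}}-1\Big|=\{1+o(1)\}\,b_n+O_P\Big(\sqrt{\frac{\log(2k)}n}\Big).
\]
In particular, the posterior contracts at the rate
\begin{equation}\label{eq:new}
\sqrt{\frac{\log(2k)}n}+\frac kn+\frac{p\lambda_{0,K+1}}{n\lambda_{0,k}}+\frac{\nu_n-2p}n .
\end{equation}
\end{corollary}

Both results are proved in Appendix \ref{app:exact}. They require neither $K^3=o(n)$ nor $p=o(n^2)$. For example, let $K$ be fixed, $p\ge n$, $\nu_n=2p+2$ and $p\lambda_{0,K+1}/(n\lambda_{0,k})=n^{-1/2}$. Then \eqref{eq:old} is of order $n^{-1/4}$, whereas \eqref{eq:new} is of order $n^{-1/2}$.

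The last term of \eqref{eq:new} is absent from the first assertion of Theorem 3.4 of Lee et al.\ (2024), but it cannot be omitted. For $\Sigma_0=\diag(n,1)$, $A_n=I_2$, $K=k=1$ and $\nu_n=4+n^{3/4}$, the corollary shows that the error is of exact order $n^{-1/4}$, while \eqref{eq:old} is of order $n^{-1/2}$.

Condition \eqref{eq:thr} marks a phase transition of the posterior, as the next result shows.

\begin{proposition}\label{prop:phase}
Let $\Sigma_0=\diag(\lambda,1,\dots,1)$ with $p/n\to\infty$ and $p/(n\lambda)\to d\in(0,\infty)$. If $\nu_n-2p=o(n)$ and $\|A_n\|=O(1)$, then in probability
\[
\frac{\lambda_1(\Sigma)}\lambda\longrightarrow
\begin{cases}(1+d)/(1-d),&d<\sqrt2-1,\\ (3+2\sqrt2)\,d,&d\ge\sqrt2-1.\end{cases}
\]
\end{proposition}

The proof is in Appendix \ref{app:props}. In this example $h_1/n\to d$ and $g_1/n\to0$, so \eqref{eq:thr} holds for some $\delta$ and all large $n$ exactly when $d<\sqrt2-1$. For larger $d$, the posterior concentrates at $(3+2\sqrt2)p/n$, a value that does not involve $\lambda$. This happens although $\lambda$ is far above the BBP threshold. The choice \eqref{eq:nu} keeps the posterior on the informative side of this transition, so the corrected posterior does not need \eqref{eq:thr}.

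\begin{theorem}\label{thm:corr}
Suppose that Assumption \ref{as:sep} holds and $\rho_n=o(\sqrt n)$. For the correction \eqref{eq:nu}--\eqref{eq:star},
\[
\max_{l\le k}\Big|\frac{\lambda_l^*(\Sigma)}{\lambda_{0,l}}-1\Big|=O_P\Big(\sqrt{\frac{\log(2k)}n}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:exact}. In the setting of Kim et al.\ (2025) and Kim and Lee (2026), Assumption \ref{as:sep} holds and the theorem gives the rate $n^{-1/2}$. Their bound contains the term $\sqrt{n/p}$ when $\lambda_{0,k}\asymp p/n$. No procedure can improve on the rate of Theorem \ref{thm:corr}, even locally.

\begin{proposition}\label{prop:lower}
Let $\Sigma_0$ satisfy Assumption \ref{as:sep}, and put $t=\sqrt{\log(2k)/(2n)}$. For $1\le i\le k$, obtain $\Sigma_i$ from $\Sigma_0$ by multiplying $\lambda_{0,i}$ by $1+t$. For all large $n$, every $\Sigma_i$ satisfies Assumption \ref{as:sep} with $\delta/2$, and every possibly randomized estimator $\tilde\lambda$ obeys
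\[
\max_{0\le i\le k}P_{\Sigma_i}\Big(\max_{l\le k}\Big|\frac{\tilde\lambda_l}{\lambda_l(\Sigma_i)}-1\Big|\ge\frac t3\Big)\ge\frac14.
\]
\end{proposition}

The proof is in Appendix \ref{app:props}.

\section{Frequentist Coverage of Credible Intervals}\label{sec:cover}

Fix $z>0$ and consider equal-tailed credible intervals of level $2\Phi(z)-1$. We compare the correction \eqref{eq:star} with the calibration $m=2H_k$, which matches only the centers in \eqref{eq:two}.

\begin{theorem}\label{thm:cover}
Suppose that Assumption \ref{as:sep} holds and $\rho_n=o(\sqrt n)$.
\begin{enumerate}
\item[(a)] The credible interval based on $\lambda_l^*(\Sigma)$ covers $\lambda_{0,l}$ with probability tending to $2\Phi(z)-1$, uniformly in $l\le k$.
\item[(b)] Let $k$ be fixed and $(n-g_k)/(n+h_k)\to\vartheta\in(1/2,1]$. Choose $\nu_n$ so that $m=2H_k$. Then $\lambda_k(\Sigma)/\lambda_{0,k}=1+O_P(n^{-1/2})$, and the coverage of the credible interval based on $\lambda_k(\Sigma)$ tends to $2\Phi(z\sqrt{2\vartheta-1})-1$.
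\end{enumerate}
\end{theorem}

Thus centering the posterior through the degrees of freedom gives intervals that are too short, unless $\vartheta=1$.

We next examine the two corrections of Lee et al.\ (2024). With $\Psi=nS_n+A_n$, they define
\[
\gamma_1=\frac{n}{N-2}\Big\{\frac{\lambda_k(\Psi)}{\psi_k}+\frac{\sum_{j>K}\lambda_j(\Psi)}{(N-2)\psi_k}\Big\},\qquad
\gamma_2=1-\frac{p\sum_{j>K}\psi_j}{(p-K-pK/n)\,n\psi_k}.
\]
Their post-hoc correction is $\lambda_k^{\rm adj}(\Sigma)=(\gamma_2/\gamma_1)\lambda_k(\Sigma)$, with $\nu_n-2p=o(n)$. Their prior calibration is the case in which $\nu_n$ is chosen to solve $\gamma_1=\gamma_2$ with $N>2$.

\begin{theorem}\label{thm:old}
Suppose that \eqref{eq:lee} holds with $K$ fixed, $p\ge n$ and $\|A_n\|=O(1)$. Suppose also that $\lambda_{0,K+1},\dots,\lambda_{0,p}$ are bounded away from zero and infinity. Let $d_n=p/(n\lambda_{0,k})$. For either correction,
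\[
\lambda_k^{\rm adj}(\Sigma)/\lambda_{0,k}-1=B_n+O_P(n^{-1/2}),
\]
where $cd_n^2\le B_n\le Cd_n^2$ with probability tending to one, for constants $c,C>0$. The coverage of the credible interval tends to $2\Phi(z)-1$ if $\sqrt n\,d_n^2\to0$, and to zero if $\sqrt n\,d_n^2\to\infty$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:cover}. For one spike over a unit bulk with $p/n\to\infty$, the validity of the existing intervals therefore changes at $\lambda\asymp p/n^{3/4}$. The intervals from \eqref{eq:star} are valid for $\lambda\ge(1+\eta)\sqrt{p/n}$, with any fixed $\eta>0$.

\section{Concluding remarks}\label{sec:end}

We determined the bias and the spread of the inverse-Wishart posterior for leading eigenvalues, with no restriction on the dimension. This gave a criterion for consistency, the sharp contraction rate, and a correction with the minimax rate and exact asymptotic coverage.

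Like the earlier corrections, ours depends on the data and is not the posterior of a fixed prior. Its intervals are asymptotically equivalent to Wald intervals around $\hat\lambda_l$. Gaussianity of the data is used only to analyze the sample eigenvalues, so Theorem \ref{thm:cond} remains available under other sampling models. We have not treated eigenvectors, the selection of the number of spikes, or the critical window $G_l\approx m$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bai, Z. and Ding, X. (2012). Estimation of spiked eigenvalues in spiked models. \emph{Random Matrices Theory Appl.} 1, 1150011.

Bai, Z. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} 27, 1536--1555.

Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.} 106, 167--177.

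Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.

Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} 48, 1255--1280.

Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.} 27, 603--620.

Gao, C. and Zhou, H. H. (2016). Bernstein--von Mises theorems for functionals of the covariance matrix. \emph{Electron. J. Stat.} 10, 1751--1806.

Haagerup, U. and Thorbj{\o}rnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 711--775.

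Hu, J., Zhang, J., Guo, J. and Zhu, J. (2020). Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371, revised version.

Kim, S. and Lee, J. (2026). Bayesian estimation of the eigenstructure in high-dimensional approximate factor models. arXiv:2606.24652.

Kim, S., Lee, K., Park, S. and Lee, J. (2025). Eigenstructure inference for high-dimensional covariance with generalized shrinkage inverse-Wishart prior. arXiv:2505.20668.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 110--133.

Lee, K., Park, S., Kim, S. and Lee, J. (2024). Bayesian analysis of spiked covariance models: correcting eigenvalue bias and determining the number of spikes. arXiv:2412.10753. Theorem numbers refer to the version of September 2025.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54, 5113--5129.

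Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.\ 82.

Silin, I. (2017). Finite sample Bernstein--von Mises theorems for functionals and spectral projectors of the covariance matrix. arXiv:1712.03522.

Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Ann. Statist.} 45, 1342--1374.
\par}

\appendix

\section{Concentration of an isolated Wishart eigenvalue}\label{app:wishart}

The notation of this section is local. Let $m,p$ be positive integers, let $t_1\ge\dots\ge t_p>0$, and let $z_1,\dots,z_p$ be independent $N_m(0,I)$ vectors. Let $w_1\ge\dots\ge w_m$ be the eigenvalues of $W=\sum_jt_jz_jz_j^\top$. The nonzero ones are those of a Wishart matrix $W_p(m,\diag(t_j))$, and each is nondecreasing in every $t_j$. Fix $k$ such that $t_k$ is simple, and put
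\[
a_j=\frac{t_j}{t_k-t_j},\quad x=m+\sum_{j\ne k}a_j,\quad v=m-\sum_{j\ne k}a_j^2,\quad\alpha=1\vee\max_{j\ne k}|a_j|,\quad\varepsilon=\frac\alpha{\sqrt m}.
\]
Since $a_j(1+a_j)>0$, we have $x\ge v$. The constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\delta$.

\begin{proposition}\label{prop:W}
Suppose $v\ge\delta m$. For $1\le u\le c/\varepsilon^2$, with probability at least $1-Ce^{-u}$,
\begin{gather}
|w_k/t_k-x|\le C\sqrt{mu},\qquad\min_{j\ne k}|w_k-w_j|\ge c\,t_km/\alpha,\label{eq:W1}\\
\sum_{j\ne k}\frac{t_k}{w_k-w_j}=1-\frac{w_k/t_k-x}v+O\Big(\frac{\alpha u}m\Big),\qquad
\sum_{j\ne k}\frac{t_k^2}{(w_k-w_j)^2}=\frac{1+O(\varepsilon\sqrt u)}v,\label{eq:W2}
\end{gather}
where $j$ ranges up to $m$. The Kolmogorov distance between the law of $(w_k/t_k-x)/\sqrt{2v}$ and $N(0,1)$ is at most $C\omega(\varepsilon)$.
\end{proposition}

The proof combines three established methods: resolvent estimates by Gaussian integration by parts (as in Haagerup and Thorbj{\o}rnsen, 2005), deformation of the model to count eigenvalues (as in Bai and Silverstein, 1999), and the secular equation for a spike (as in Paul, 2007).

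Write $|F|_r=(E|F|^r)^{1/r}$. For a locally Lipschitz function $F$ of a standard Gaussian vector (Pisier, 1986),
\begin{equation}\label{eq:pisier}
|F-EF|_r\le C\sqrt r\,\big|\|\nabla F\|\big|_r,\qquad r\ge2,
\end{equation}
where the gradient carries the Euclidean norm. For a fixed symmetric $M$ and a standard Gaussian vector $z$, the Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that
\begin{equation}\label{eq:hw}
P\{|z^\top Mz-\tr M|>C(\sqrt u\|M\|_F+u\|M\|)\}\le2e^{-u}.
\end{equation}
Applying \eqref{eq:hw} on a $1/4$-net of the unit sphere gives, for real $c_j$ and $1\le r\le m$,
\begin{equation}\label{eq:net}
\Big|\big\|\textstyle\sum_jc_j(z_jz_j^\top-I)\big\|\Big|_r\le C\big\{(m\textstyle\sum_jc_j^2)^{1/2}+m\max_j|c_j|\big\}.
\end{equation}
The next bound follows the argument of Chen and Dongarra (2005). We include it because we need non-integer degrees of freedom.

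\begin{lemma}\label{lem:min}
If $M\sim W_q(N+q-1,I)$ with real $N>0$, then for $y>0$,
\[
P\{\lambda_{\min}(M)\le y\}\le\{e^2(N+q)y/N^2\}^{N/2}.
\]
\end{lemma}

\begin{proof}
Let $f=N+q-1$. The ordered eigenvalues have density (Muirhead, 1982, Chapter 3)
\[
c_{q,f}\prod_i\mu_i^{N/2-1}e^{-\mu_i/2}\prod_{i<j}(\mu_i-\mu_j),\qquad
c_{q,f}=\frac{\pi^{q/2}2^{-qf/2}}{\prod_{i\le q}\Gamma(i/2)\Gamma((f-i+1)/2)}.
\]
Bound $\mu_i-\mu_q$ by $\mu_i$ and integrate out $\mu_1,\dots,\mu_{q-1}$. The density of $\mu_q$ is then at most $(c_{q,f}/c_{q-1,f+1})\mu_q^{N/2-1}$. By the duplication formula, this ratio of constants equals $2^{N/2-1}\Gamma((N+q)/2)/\{\Gamma(q/2)\Gamma(N)\}$. Integrate over $(0,y)$ and use $\Gamma(a+b)\le(a+b)^b\Gamma(a)$ and $\Gamma(N+1)\ge(N/e)^N$.
\end{proof}

To prove Proposition \ref{prop:W}, we scale so that $t_k=1$. We may assume that $\varepsilon$ is below a small constant depending on $\delta$, since otherwise the assertions are empty or trivial. In particular $m$ is large. Sums over the population index exclude $k$. Write
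\[
B=W-z_kz_k^\top=ZTZ^\top,\qquad Z=(z_j)_{j\ne k},\qquad T=\diag(t_j)_{j\ne k},
\]
and let $b_1\ge\dots\ge b_m$ be the eigenvalues of $B$, with $b_0=\infty$. Since $|a_j|>1$ for $j<k$, we have $k-1\le(1-\delta)m$. The next lemma controls gradients however large $p$ and $t_1$ may be.

\begin{lemma}\label{lem:grad}
There is a random variable $Y$, with $|Y|_r\le C\sqrt m$ for $1\le r\le cm$, such that every unit eigenvector $\xi$ of $B$ with eigenvalue $b$ satisfies $\|TZ^\top\xi\|\le Y(1+|b-x|/m)$.
\end{lemma}

\begin{proof}
Split the indices into $J_1=\{j:t_j>2\}$ and its complement $J_2$, with corresponding matrices $Z_i,T_i,B_i$. Terms belonging to an empty block are omitted. From $Z_1T_1Z_1^\top\xi=(b-B_2)\xi$ we get $T_1Z_1^\top\xi=Z_1^+(b-B_2)\xi$, where $Z_1^+$ is the pseudoinverse. So we may take
\[
Y=\|Z_2T_2\|+\|Z_1^+\|(m+\|x-B_2\|).
\]
On $J_2$ we have $t_j\le\min(2,|a_j|)$, and so $\sum_{J_2}t_j^2\le m$. By \eqref{eq:net}, both $\|Z_2T_2\|^2$ and $\|B_2-(\tr T_2)I\|$ have $L^r$ norm $O(m)$. Since $a_j-t_j=t_ja_j$,
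\[
|x-\tr T_2|=\Big|m+\sum_{J_2}t_ja_j+\sum_{J_1}a_j\Big|\le m+\sum_ja_j^2\le2m.
\]
Finally $|J_1|\le(1-\delta)m$, so Lemma \ref{lem:min} gives $P(\sqrt m\|Z_1^+\|>Cs)\le s^{-\delta m}$ for $s\ge1$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now define the deterministic approximation to the trace of the resolvent. Let
\[
f(s)=s\Big(m+\sum_j\frac{t_j}{s-t_j}\Big),\qquad\text{so that}\quad f'(s)=m-\sum_j\frac{t_j^2}{(s-t_j)^2},\quad f(1)=x,\quad f'(1)=v.
\]
We have $|1-t_j|=|1+a_j|^{-1}\ge1/(2\alpha)$. For complex $s$ with $|s-1|\le1/(4\alpha)$, it follows that $|s-t_j|\ge|1-t_j|/2$ and $|f'(s)|\le5m$. By Cauchy's estimate, there is $c_0=c_0(\delta)\le1/8$ such that $|f'-v|\le v/2$ on the disc $\mathcal D=\{|s-1|\le\kappa\}$, where $\kappa=c_0/\alpha$. Hence
\begin{equation}\label{eq:stab}
|f(s)-f(s')|\ge v|s-s'|/2,\qquad s,s'\in\mathcal D.
\end{equation}
Put $L=\delta m\kappa/16\asymp m/\alpha=\sqrt m/\varepsilon$. By Rouch\'e's theorem, $f$ has an analytic inverse $s(\zeta)\in\mathcal D$ on $|\zeta-x|<8L$, which is real for real $\zeta$. The function $\sigma(\zeta)=1/s(\zeta)$ satisfies $|\sigma-1|\le2\kappa$, and Cauchy's estimate gives
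\begin{equation}\label{eq:sigma}
\sigma(x)=1,\qquad\sigma'(x)=-\frac1v,\qquad|\sigma^{(i)}(\zeta)|\le\frac C{mL^{i-1}}\quad(i=1,2,3,\ |\zeta-x|\le4L).
\end{equation}

\begin{lemma}\label{lem:local}
Let $\zeta=y+\mathrm i\eta$ with $|y-x|\le L$ and $\eta\in\{\sqrt m,2\sqrt m\}$. Put $R=(\zeta-B)^{-1}$, $\tau(\zeta)=E\tr R$, $U=m\|R\|_F^2$ and $V=\|TZ^\top R\|_F$. Then
\[
|\tau(\zeta)-\sigma(\zeta)|\le C/L,\qquad|U|_r\le Cr,\qquad|V|_r\le C\sqrt r\qquad(2\le r\le cm).
\]
\end{lemma}

\begin{proof}
We first prove the claims under the additional hypothesis
\begin{equation}\label{eq:boot}
|\tau-\sigma|\le m^{-1/2}.
\end{equation}
Since $|\zeta-x|\le2L$, we have $|s(\zeta)-1|\le\kappa/4$. Thus \eqref{eq:boot} implies $1/\tau\in\mathcal D$ and, by \eqref{eq:sigma}, $|\im\tau|\le C/\sqrt m$.

\emph{Moments.} Expanding $V^2$ in the eigenvectors of $B$ and using Lemma \ref{lem:grad},
\[
V^2\le Y^2\sum_{i\le m}\frac{(1+|b_i-x|/m)^2}{|\zeta-b_i|^2}\le C\frac{Y^2}m(1+U).
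\]
Hence $|V|_r^2\le C(1+|U|_r)$ by H\"older's inequality. The gradient of $\tr R$ with respect to $Z$ is $2R^2ZT$, whose Frobenius norm is at most $2V/\sqrt m$. So \eqref{eq:pisier} gives
\[
|\tr R-\tau|_r\le C\sqrt{r/m}\,|V|_r.
\]
As $U\le\sqrt m\,|\im\tr R|$, we get $|U|_r\le C+C\sqrt r|V|_r$. These norms are finite because $U\le m$, and the two moment bounds follow.

\emph{The equation for $\tau$.} Let $Q_j=z_j^\top Rz_j$. Integration by parts in $z_j$ gives
\[
EQ_j=\tau+t_jE(Q_j\tr R)+t_jE(z_j^\top R^2z_j).
\]
Put $e_j=t_j/(1-t_j\tau)$ and $F=\sum_je_jt_jQ_j$. Because $1/\tau\in\mathcal D$, we have $|e_j|\le4|a_j|$ and $|e_j|\le8\alpha t_j$. Solving for $EQ_j$ and using $\zeta\tr R-m=\sum_jt_jQ_j$, we obtain
\begin{equation}\label{eq:loop}
\tau\{\zeta-f(1/\tau)\}=E\{(\tr R-\tau)(F-EF)\}+E\sum_je_jt_jz_j^\top R^2z_j.
\end{equation}
The last term is at most $8\alpha EV^2\le C\alpha$ in modulus. With $D_e=\diag(e_j)$,
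\[
\nabla F=2(RZT)D_e+2(RZT)D_eZ^\top(RZT),\qquad\|\nabla F\|_F\le8\alpha V+2V^2\|ZD_e\|.
\]
Since $\sum_j|e_j|^2\le16m$, \eqref{eq:net} gives $\big|\|ZD_e\|\big|_4\le C\alpha\sqrt m$. Therefore $|F-EF|_2\le C\alpha\sqrt m$, while $|\tr R-\tau|_2\le C/\sqrt m$. It follows from \eqref{eq:loop} that $|\zeta-f(1/\tau)|\le C\alpha$. Now \eqref{eq:stab} yields $|\tau-\sigma|\le C\alpha/m\le C/L$.

\emph{Removal of \eqref{eq:boot}.} For $\theta\in(0,1]$, consider the spectrum
\begin{equation}\label{eq:path}
t_j(\theta)=t_j/\theta\quad(j<k),\qquad t_j(\theta)=\theta t_j\quad(j>k).
\end{equation}
Here $|a_j(\theta)|\le|a_j|$, so all the estimates above hold along the path with the same $\alpha$, $\kappa$ and $L$. Move $\zeta$ so that $\zeta-x$ stays fixed. Then $\tau-\sigma$ is continuous in $\theta$.

As $\theta\to0$, the top $k-1$ eigenvalues of $B$ tend to infinity almost surely, and the others tend to zero. Also $f(s)\to(m-k+1)s$ uniformly on $\mathcal D$. Thus both $\zeta\tau$ and $\zeta\sigma$ tend to $m-k+1$, and \eqref{eq:boot} holds for small $\theta$. Whenever it holds, we have the stronger bound $C/L\le m^{-1/2}/2$. By continuity it holds at $\theta=1$.
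\end{proof}

\begin{lemma}\label{lem:gap}
The event $\Omega=\{b_k\le x-L/2,\ b_{k-1}\ge x+L/2\}$ satisfies $P(\Omega^c)\le2e^{-c/\varepsilon^2}$.
\end{lemma}

\begin{proof}
For $|y-x|\le L$ and $\eta\in\{\sqrt m,2\sqrt m\}$, Lemma \ref{lem:local} and \eqref{eq:sigma} give
\begin{equation}\label{eq:imag}
E\sum_i\frac1{(y-b_i)^2+\eta^2}=-\frac{\im\tau(y+\mathrm i\eta)}\eta=-\sigma'(y)+O\Big(\frac1{L\sqrt m}\Big).
\end{equation}
Subtracting the two cases removes the main term:
\[
E\sum_i\frac{3m}{\{(y-b_i)^2+m\}\{(y-b_i)^2+4m\}}=O\Big(\frac1{L\sqrt m}\Big).
\]
For each fixed $M$, it follows that
\begin{equation}\label{eq:window}
P\big(\min_i|b_i-y|\le M\sqrt m\big)\le C_M\,\varepsilon.
\end{equation}
This holds along the whole path \eqref{eq:path}.

Let $F$ be $b_k-x$ truncated to $[-2L,2L]$. We have $x\ge v>2L$, and the nonzero eigenvalues of $B$ are almost surely simple. The gradient of a simple eigenvalue with unit eigenvector $\xi$ is $2\xi\xi^\top ZT$. So Lemma \ref{lem:grad} gives $\|\nabla F\|_F\le CY$ almost everywhere, and
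\begin{equation}\label{eq:clip}
|F-EF|_r\le C\sqrt{rm},\qquad2\le r\le cm.
\end{equation}
Along the path, $EF$ is continuous and tends to $-2L$ as $\theta\to0$. Suppose that $EF=-L$ for some $\theta$. By Chebyshev's inequality, $|b_k-(x-L)|\le C\sqrt m$ with probability at least $1/2$. This contradicts \eqref{eq:window} for small $\varepsilon$.

Hence $EF<-L$ at $\theta=1$. Markov's inequality and \eqref{eq:clip} with $r=cL^2/m$ give $P(b_k>x-L/2)\le e^{-c/\varepsilon^2}$. For $k\ge2$, the same argument applies to the truncation of $b_{k-1}-x$, whose mean starts at $2L$ and cannot equal $L$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $R_0=(x-B)^{-1}$. For $1\le u\le c/\varepsilon^2$, with probability at least $1-Ce^{-u}$, the event $\Omega$ holds and
\[
\tr R_0=1+O(u/L),\qquad\tr R_0^2=\{1+O(\varepsilon\sqrt u)\}/v.
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals one outside $(-1/2,1/2)$. Let $\varphi(b)=\chi((x-b)/L)/(x-b)$, so that $\varphi(B)=R_0$ on $\Omega$. Take $\zeta=x+\mathrm i\sqrt m$ in Lemma \ref{lem:local}. For $i=1,2$, the $i$th power of $\varphi$ satisfies $|(\varphi^i)'(b)|\le C/(L^i|\zeta-b|)$. So the gradient of $\tr\varphi^i(B)$ has norm at most $CV/L^i$, and
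\begin{equation}\label{eq:phi}
|\tr\varphi^i(B)-E\tr\varphi^i(B)|_r\le Cr/L^i.
\end{equation}
Comparing eigenvalue by eigenvalue, on $\Omega$ we have
\[
|\tr\varphi(B)-\re\tr R|\le CU/L,\qquad|\tr\varphi^2(B)-U/m|\le CU/L^2.
\]
On $\Omega^c$, the same bounds hold with an extra factor $L^2/m\asymp\varepsilon^{-2}$. This factor is harmless in expectation, since $\varepsilon^{-2}E(U1_{\Omega^c})\le\varepsilon^{-2}|U|_2P(\Omega^c)^{1/2}\le C$. By Lemma \ref{lem:local}, \eqref{eq:sigma} and \eqref{eq:imag},
\[
E\tr\varphi(B)=1+O(1/L),\qquad E\tr\varphi^2(B)=1/v+O(\varepsilon/m).
\]
Apply Markov's inequality to \eqref{eq:phi} with $r=2u$, and note that $u/L^2\le C\varepsilon\sqrt u/m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:W}]
Condition on a matrix $B$ in the event of Lemma \ref{lem:real}. Then $\|R_0\|\le2/L$ and $\|R_0\|_F\asymp m^{-1/2}$. Put $\Delta=z_k^\top R_0z_k-\tr R_0$. By \eqref{eq:hw}, with conditional probability at least $1-4e^{-u}$,
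\[
|\Delta|\le C\sqrt{u/m},\qquad z_k^\top R_0^2z_k=\{1+O(\varepsilon\sqrt u)\}/v.
\]
Let $Q(y)=z_k^\top(y-B)^{-1}z_k$. For $|y-x|\le L/4$, the resolvent identity gives
\[
Q(y)=1+\Delta+O(u/L)-\frac{y-x}v\Big\{1+O\Big(\varepsilon\sqrt u+\frac{|y-x|}L\Big)\Big\}.
\]
If $\varepsilon^2u$ is small enough, $Q-1$ therefore changes sign between the points $x\pm C\sqrt{mu}$, and $C\sqrt{mu}\le L/4$. A root is an eigenvalue of $W$ in $(b_k,b_{k-1})$, so it equals $w_k$ by the interlacing inequalities $b_j\le w_j\le b_{j-1}$. This proves \eqref{eq:W1} and shows that
\begin{equation}\label{eq:lin}
w_k-x=v\Delta+O(\alpha u).
\end{equation}

By interlacing, applied separately above and below $w_k$,
\[
\sum_{j\ne k}(w_k-w_j)^{-i}=\tr(w_k-B)^{-i}+O(L^{-i}),\qquad i=1,2.
\]
Since $|w_k-x|/L\le C\varepsilon\sqrt u$, we also have
\begin{align*}
\tr(w_k-B)^{-1}&=\tr R_0-(w_k-x)\{1+O(\varepsilon\sqrt u)\}\tr R_0^2,\\
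\tr(w_k-B)^{-2}&=\{1+O(\varepsilon\sqrt u)\}\tr R_0^2.
\end{align*}
Together with Lemma \ref{lem:real}, these give \eqref{eq:W2}.

Given $B$, the variable $\Delta$ is a weighted sum of independent centered $\chi^2_1$ variables. By the Berry--Esseen theorem, $\Delta/(2\tr R_0^2)^{1/2}$ is within Kolmogorov distance $C\|R_0\|/\|R_0\|_F\le C\varepsilon$ of $N(0,1)$. By \eqref{eq:lin}, it differs from $(w_k-x)/\sqrt{2v}$ by $O(\varepsilon u)$ outside an event of probability $Ce^{-u}$. Taking $u=\log(2+1/\varepsilon)$ proves the last assertion.
\end{proof}

\begin{corollary}\label{cor:W}
Let $t_1\ge\dots\ge t_p>0$ be arbitrary and $l\le p\wedge(1-\delta)m$. Suppose that $r\ge\sum_{j\le p}\min(t_j/t_l,t_l/t_j)$, $u\ge1$ and $r+u\le cm$. Then, with probability at least $1-Ce^{-u}$,
\[
|w_l/t_l-(m-l)|\le C\sqrt{m(r+u)}.
\]
\end{corollary}

\begin{proof}
Let $\gamma=C_1\sqrt{(r+u)/m}$, with $C_1$ large and $c$ so small that $\gamma\le1$. Multiply $t_l$ by $1+\gamma$, and each $t_j$ with $j<l$ by $(1+\gamma)^2$. This changes $w_l$ by a factor in $[1,(1+\gamma)^2]$.

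Put $y_j=\min(t_j/t_l,t_l/t_j)$ and $y_j'=y_j/(1+\gamma-y_j)\le y_j/\gamma$. For the new spectrum and the index $l$, we have $a_j=y_j'$ when $j>l$ and $a_j=-1-y_j'$ when $j<l$. Hence
\[
x=m-l+O(r/\gamma),\qquad v\ge m-l-3r/\gamma^2\ge\delta m/2,\qquad\alpha\le2/\gamma.
\]
Since $\varepsilon^2u\le4/C_1^2$, Proposition \ref{prop:W} applies, and \eqref{eq:W1} gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:cond}}\label{app:cond}

We return to the notation of the main text. The following lemma reduces the posterior to a Wishart matrix of dimension at most $n$. Let $q$ be the rank of $S_n$, and put $D=\diag(\psi_1,\dots,\psi_q)$ and $m_0=\lfloor N\rfloor+q-1$.

\begin{lemma}\label{lem:reduce}
Suppose $N\ge n/2$. Given the data, a posterior draw $\Sigma$ can be coupled with $W_0\sim W_q(m_0,I)$ so that the following holds. Let $\mu_1\le\dots\le\mu_q$ be the eigenvalues of $D^{-1/2}W_0D^{-1/2}$. For $1\le u\le cN$, with probability at least $1-Ce^{-u}$, for all $l\le q$,
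\[
\lambda_l(\Sigma)=\frac1{\mu_l}\Big\{1+O\Big(\frac{u+\log n}N\Big)\Big\}+E_l,\qquad0\le E_l\le C\|A_n\|\frac{N+p}{N^2}.
\]
The constants are absolute.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. Write $\Sigma=\Psi^{1/2}W^{-1}\Psi^{1/2}$, where $\Psi=nS_n+A_n$ and $W\sim W_p(N+p-1,I)$. The eigenvalues of $\Sigma$ are those of $W^{-1/2}\Psi W^{-1/2}$. By Weyl's inequality, they exceed those of $nW^{-1/2}S_nW^{-1/2}$ by amounts $E_l\in[0,\|A_n\|\|W^{-1}\|]$. Lemma \ref{lem:min} gives $\|W^{-1}\|\le C(N+p)/N^2$ with probability at least $1-e^{-N}$.

In an eigenbasis of $S_n$, the leading $q\times q$ block of $W^{-1}$ is $W_1^{-1}$ with $W_1\sim W_q(N+q-1,I)$ (Muirhead, 1982, Theorem 3.2.11). So the nonzero eigenvalues of $nW^{-1/2}S_nW^{-1/2}$ are those of $D^{1/2}W_1^{-1}D^{1/2}$. If $N$ is an integer, take $W_0=W_1$.

Otherwise, couple the Bartlett decompositions $W_0=L_0L_0^\top$ and $W_1=L_1L_1^\top$ as follows. The off-diagonal entries agree, and $(L_1)_{ii}^2=(L_0)_{ii}^2+e_i$ with independent $e_i\sim\chi^2_{N-\lfloor N\rfloor}$. Then $L_1-L_0$ is diagonal, with entries at most $e_i/\{2(L_0)_{ii}\}\le e_i\|L_0^{-1}\|/2$. By Lemma \ref{lem:min} and $q\le n\le2N$, with probability at least $1-Ce^{-u}$,
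\[
\|L_0^{-1}L_1-I\|\le\|W_0^{-1}\|\max_ie_i\le C(u+\log n)/N\le1/2.
\]
So the singular values of $D^{-1/2}L_1$ and $D^{-1/2}L_0$ agree up to factors $1+O\{(u+\log n)/N\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
We may assume that $\hat\alpha_l/\sqrt m$ is small, so that $m$ is large. Note that $N\le m\le3N$. Apply Proposition \ref{prop:W} with $m_0$ degrees of freedom and population eigenvalues $1/\psi_j$, $j\le q$, at the eigenvalue $1/\psi_l$. The corresponding Wishart eigenvalue is $\mu_l$, and $a_j=-\psi_l/(\psi_l-\psi_j)$.

Each of the $n-q$ zero eigenvalues contributes $1$ to both $H_l$ and $G_l$. Therefore
\[
x=m-H_l-(N-\lfloor N\rfloor),\qquad v=m-G_l-(N-\lfloor N\rfloor),\qquad\alpha=\hat\alpha_l.
\]
In particular $m\ge m_0\ge v\ge\delta m/2$. Proposition \ref{prop:W} now gives both assertions with $\psi_l\mu_l$ in place of $\psi_l/\lambda_l(\Sigma)$.

Since $|H_l|\le\sqrt{nG_l}\le m$, we have $\psi_l\mu_l\le Cm$ on the event \eqref{eq:W1}. Lemma \ref{lem:reduce} then shows that, with probability at least $1-Ce^{-u}$,
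\[
|\psi_l/\lambda_l(\Sigma)-\psi_l\mu_l|\le C(u+\log n)+Cm^2E_l/\psi_l\le C(u+\log n+\hat\rho_l).
\]
The first assertion follows from $u+\log n\le C\sqrt{mu}$. For the second, take $u=\log(2+\sqrt m/\hat\alpha_l)$ and use $(\log n)/\sqrt m\le2\omega(m^{-1/2})\le2\omega(\hat\alpha_l/\sqrt m)$.
\end{proof}

\section{Proof of Theorem \ref{thm:nogap}}\label{app:nogap}

The Gram matrix equals $\sum_j\lambda_{0,j}z_jz_j^\top$ with independent $z_j\sim N_n(0,I)$, so Appendix \ref{app:wishart} applies to it with $n$ degrees of freedom. Here and below, uniformity in $l\le k$ is obtained by a union bound with $u=M\log(2k)$. The total failure probability is at most $Cke^{-u}\le C2^{-M}$, which is small when the constant $M$ is large.

\begin{proof}[Proof of (a)]
For $l\le k$, Corollary \ref{cor:W} applies with $r=r_k$. Since $\log(2k)\le k\le r_k$, it gives
\[
\psi_l/\lambda_{0,l}=n+O_P(\sqrt{nr_k})\quad\text{uniformly in }l\le k.
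\]
The Gram matrix differs from $\sum_{j>k}\lambda_{0,j}z_jz_j^\top$ by a matrix of rank $k$. So $\sum_{j>k}\psi_j\le\sum_{j>k}\lambda_{0,j}\|z_j\|^2$, and Markov's inequality gives $\hat r:=k+\sum_{j>k}\psi_j/\psi_k=O_P(r_k)$.

Now condition on the data, and apply Corollary \ref{cor:W} with $r=\hat r$ to the spectrum $(1/\psi_j)_{j\le q}$. The eigenvalue $1/\psi_l$ has position $q-l+1\le2m_0/3$, and $m_0\asymp n$. Hence
\[
\psi_l\mu_l=\lfloor N\rfloor+l-2+O_P(\sqrt{nr_k})=N+O_P(\sqrt{nr_k})\quad\text{uniformly in }l\le k.
\]
The result follows from Lemma \ref{lem:reduce}, because $\max_{l\le k}E_l/\lambda_{0,l}=O_P(\rho_n/n)$.
\end{proof}

\begin{proof}[Proof of (b)]
Scale so that $\lambda_{0,k}=1$. There is $c'\in(0,1/4]$ with $\sum_{j>k}\lambda_{0,j}\ge2c'n$ for large $n$. Choose $\theta\le1/2$ such that $\theta\sum_{j>k}\lambda_{0,j}=c'n$, and put $\gamma=(k/n)^{1/4}$. Decrease the population eigenvalues to
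\[
t_j=1\quad(j<k),\qquad t_k=1/(1+\gamma),\qquad t_j=\theta\lambda_{0,j}t_k\quad(j>k).
\]
For this spectrum, $|a_j|\le2/\gamma$ when $j<k$, and $\theta\lambda_{0,j}\le a_j\le2\theta\lambda_{0,j}\le1$ when $j>k$. So $x\ge(1+c')n-o(n)$, $v\ge n/2-o(n)$ and $\alpha^2=o(n)$. Proposition \ref{prop:W} and monotonicity give $\psi_k\ge\{1+c'-o_P(1)\}n$.

The leading $k\times k$ block of $W_0^{-1}$ is the inverse of a matrix $W'\sim W_k(\lfloor N\rfloor+k-1,I)$. By \eqref{eq:net}, $\|W'\|=n\{1+o_P(1)\}$. Cauchy interlacing gives $1/\mu_k\ge\psi_k/\|W'\|$, and Lemma \ref{lem:reduce} proves (b). The last statement of the theorem follows from (a), and from (b) applied along subsequences.
\end{proof}

\section{Proofs of Theorem \ref{thm:exact}, Corollary \ref{cor:rate} and Theorem \ref{thm:corr}}\label{app:exact}

Write $x_l=n+h_l$, $v_l=n-g_l$ and $\epsilon_n=\sqrt{\log(2k)/n}$. Under Assumption \ref{as:sep}, $x_l\ge v_l\ge\delta n$ for $l\le k$. We first record the behavior of the sample quantities.

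\begin{lemma}\label{lem:sample}
Under Assumption \ref{as:sep}, uniformly in $l\le k$, we have $x_l\asymp n+r_l$ and
\begin{gather*}
\psi_l/\lambda_{0,l}=x_l\{1+O_P(\epsilon_n)\},\qquad H_l=x_l\{1+O_P(\epsilon_n)\},\\
G_l=(x_l^2/v_l)\{1+o_P(1)\},\qquad\hat\alpha_l^2\log(2k)/G_l=o_P(1).
\end{gather*}
For any sequence $l=l_n\le k$, the variable $T_l=(\psi_l/\lambda_{0,l}-H_l)/\sqrt{2G_l}$ converges in law to $N(0,1)$.
\end{lemma}

\begin{proof}
Let $a_j$ be the $j$th summand of $h_l$. For $j>l$ we have $0\le a_j-\lambda_{0,j}/\lambda_{0,l}\le a_j^2$, and for $j<l$ we have $1\le|a_j|\le a_j^2$. Thus $|h_l-r_l|\le2g_l+1\le2n+1$. Together with $x_l\ge\delta n$, this gives $x_l\asymp n+r_l$.

Apply Proposition \ref{prop:W} to the Gram matrix with $u=M\log(2k)$, which is admissible because $\alpha_n^2u=o(n)$. The expansions of $\psi_l$, $H_l$ and $G_l$ follow from \eqref{eq:W1} and \eqref{eq:W2}. Also \eqref{eq:W1} gives $\hat\alpha_l\le C\alpha_nx_l/n$, so $\hat\alpha_l^2/G_l\le C\alpha_n^2/n$.

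For a single index, \eqref{eq:W2} gives
\[
\frac{\psi_l}{\lambda_{0,l}}-H_l=\frac{\psi_l}{\lambda_{0,l}}\Big\{\frac{\psi_l/\lambda_{0,l}-x_l}{v_l}+O_P\Big(\frac{\alpha_n}n\Big)\Big\}.
\]
Hence $T_l=(\psi_l/\lambda_{0,l}-x_l)/\sqrt{2v_l}+o_P(1)$, which is asymptotically $N(0,1)$ by Proposition \ref{prop:W}.
\end{proof}

In particular, with probability tending to one, $\psi_l\ge\psi_k\ge c\lambda_{0,k}(n+r_k)$ for all $l\le k$, and so
\begin{equation}\label{eq:rho}
\max_{l\le k}\hat\rho_l\le C\rho_n(m+p)/(n+p).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By \eqref{eq:thr} and Lemma \ref{lem:sample}, $\max_{l\le k}G_l\le(1-\delta/2)m$ with probability tending to one, and $\max_{l\le k}\hat\alpha_l^2\log(2k)/m=o_P(1)$. So Theorem \ref{thm:cond} applies with $u=M\log(2k)$. Moreover $x_l\le x_l^2/v_l\le(1-\delta)m$ and $m\ge n$. Using \eqref{eq:rho}, uniformly in $l\le k$,
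\[
\frac{\psi_l}{\lambda_l(\Sigma)}=m-H_l+m\,O_P\Big(\epsilon_n+\frac{\rho_n}n\Big)=(m-x_l)\Big\{1+O_P\Big(\epsilon_n+\frac{\rho_n}n\Big)\Big\}.
\]
Divide $\psi_l/\lambda_{0,l}=x_l\{1+O_P(\epsilon_n)\}$ by this expression, and note that $\beta_l=x_l/(m-x_l)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By \eqref{eq:leeimp}, $h_l$ and $g_l$ are $o(n)$ uniformly in $l\le k$, while $m/n\to2$. So Assumption \ref{as:sep} and \eqref{eq:thr} hold with $\delta=1/4$ for large $n$. Since
\[
\beta_l-1=\frac{2h_l-(\nu_n-2p)+1}{n\{1+o(1)\}}\quad\text{uniformly in }l\le k,
\]
the first claim follows from Theorem \ref{thm:exact}. The second follows from \eqref{eq:leeimp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
Under \eqref{eq:nu}, $N>n$ and $G_l\le m/2$ for $l\le k$. Lemma \ref{lem:sample} gives $\max_{l\le k}\hat\alpha_l^2\log(2k)/m=o_P(1)$. With probability tending to one, it also gives
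\[
2n\le m\le C(n+r_k)^2/n\le C(n+p)^2/n.
\]
Thus $(m+p)/\sqrt m\le C(n+p)/\sqrt n$, and \eqref{eq:rho} yields $\max_{l\le k}\hat\rho_l/\sqrt m\le C\rho_n/\sqrt n\to0$. By Theorem \ref{thm:cond},
\begin{equation}\label{eq:Z}
\max_{l\le k}|Z_l|=O_P\big(\sqrt{\log(2k)}\big),\qquad\max_{l\le k}\sup_s|\pi(Z_l\le s\mid\X)-\Phi(s)|=o_P(1).
\end{equation}
By Lemma \ref{lem:sample}, $\hat\lambda_l/\lambda_{0,l}=1+O_P(\epsilon_n)$ and $\sqrt{2G_l}/H_l=\sqrt{2/v_l}\,\{1+o_P(1)\}$, uniformly in $l\le k$. Substituting these into \eqref{eq:star} completes the proof.
\end{proof}

\section{Proofs of Propositions \ref{prop:phase} and \ref{prop:lower}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:phase}]
We use the following case of Theorem 1.1 of Baik and Silverstein (2006). Let $M\sim W_q(m_0,\diag(t,1,\dots,1))$, with $t\in(0,1)$ fixed, $q\to\infty$ and $q/m_0\to\gamma\in(0,1)$. Then $\lambda_{\min}(M)/m_0$ tends to $t-\gamma t/(1-t)$ if $t<1-\sqrt\gamma$, and to $(1-\sqrt\gamma)^2$ otherwise.

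By \eqref{eq:net}, the Gram matrix is $\lambda z_1z_1^\top+pI+o_P(p)$ in spectral norm. So $\psi_1/p\to1+1/d$, and $\psi_j/p\to1$ uniformly in $2\le j\le n$. Hence the entries of $pD^{-1}$ agree with those of $\diag(t,1,\dots,1)$ up to factors $1+o_P(1)$, where $t=d/(1+d)$. Here $q=n$ and $\gamma=1/2$, and $t<1-\sqrt\gamma$ is equivalent to $d<\sqrt2-1$. It follows that
\[
\frac{p\mu_1}n\longrightarrow\begin{cases}d(1-d)/(1+d),&d<\sqrt2-1,\\(\sqrt2-1)^2,&d\ge\sqrt2-1.\end{cases}
\]
Lemma \ref{lem:reduce} gives the result, since $E_1=O_P(p/n^2)=o_P(\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Each difference $\lambda_{0,l}-\lambda_{0,j}$ with $l\le k$ and $j\ne l$ changes by a factor $1+O(\alpha_nt)=1+o(1)$. So the order of the eigenvalues is preserved, and Assumption \ref{as:sep} holds with $\delta/2$.

Under $P_{\Sigma_0}$, the likelihood ratios $dP_{\Sigma_i}/dP_{\Sigma_0}$, $1\le i\le k$, depend on different principal components and are independent. Each has second moment $(1-t^2)^{-n/2}\le e^{nt^2}=\sqrt{2k}$. The $\chi^2$ divergence of $\bar P=k^{-1}\sum_{i=1}^kP_{\Sigma_i}$ from $P_{\Sigma_0}$ is therefore at most $(\sqrt{2k}-1)/k\le1/2$. So their total variation distance is less than $1/2$.

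Let $\mathcal E$ be the event that $\max_{l\le k}|\tilde\lambda_l/\lambda_{0,l}-1|<t/3$. Since $(1+t)(1-t/3)\ge1+t/3$ for $t\le1$, on $\mathcal E$ the error relative to every $\Sigma_i$ with $i\ge1$ is at least $t/3$. The claim follows from $P_{\Sigma_0}(\mathcal E^c)+\bar P(\mathcal E)\ge1/2$.
\end{proof}

\section{Proofs of Theorems \ref{thm:cover} and \ref{thm:old}}\label{app:cover}

Whenever the Kolmogorov bound of Theorem \ref{thm:cond} is $o_P(1)$, the posterior quantiles of $Z_l$ at the levels $\Phi(\pm z)$ are $\pm z+o_P(1)$.

\begin{proof}[Proof of Theorem \ref{thm:cover}]
(a) Take any sequence $l=l_n\le k$, and put $s_l=\sqrt{2G_l}/H_l=o_P(1)$. By \eqref{eq:Z}, the logarithms of the endpoints of the interval are $\log\hat\lambda_l\pm s_l\{z+o_P(1)\}$. On the other hand,
\[
\log(\hat\lambda_l/\lambda_{0,l})=\log(1+s_lT_l)=s_l\{T_l+o_P(1)\}.
\]
The coverage tends to $2\Phi(z)-1$ by Lemma \ref{lem:sample}. Since $l_n$ is arbitrary, the convergence is uniform.

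(b) By Lemma \ref{lem:sample}, $H_k/G_k\to\vartheta$, so $G_k/m\to1/(2\vartheta)<1$ in probability. Also $h_k\ge-k\alpha_n=-o(n)$, and $x_k\le2n$ for large $n$. Thus $N=2H_k-n+1\ge n/2$ and $m\asymp n$ with probability tending to one. By Lemma \ref{lem:sample} and \eqref{eq:rho}, the Kolmogorov bound of Theorem \ref{thm:cond} is $o_P(1)$. Both claims now follow from
\[
\psi_k/\lambda_k(\Sigma)=H_k+\sqrt{2(2H_k-G_k)}\,Z_k,\qquad\psi_k/\lambda_{0,k}=H_k+\sqrt{2G_k}\,T_k,
\]
and $(2H_k-G_k)/G_k\to2\vartheta-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:old}]
By \eqref{eq:leeimp} and Lemma \ref{lem:sample}, each of $\psi_l/(n\lambda_{0,l})$, $H_l/n$ and $G_l/n$ tends to one in probability for $l\le K$. Also $d_n\to0$ and $\rho_n=o(1)$. Define
\[
e=\frac1n\sum_{j>K}\frac{\psi_j}{\psi_k},\qquad b=\frac1n\sum_{j>K}\frac{\psi_j^2}{\psi_k(\psi_k-\psi_j)},\qquad y=\frac{N-2}n.
\]

We first find the orders of $e$ and $b$. Let $M=\sum_{j>K}\lambda_{0,j}z_jz_j^\top$. With probability tending to one, $\tr M\asymp np$ and $\|M\|\le Cp$. By interlacing,
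\[
\psi_{K+1}\le\|M\|,\qquad\tr M-K\|M\|\le\sum_{j>K}\psi_j\le\tr M.
\]
Hence $e\asymp d_n$. We also have $e^2\le b\le2e\psi_{K+1}/\psi_k$, the first inequality by Cauchy--Schwarz. Thus $b\asymp d_n^2$ with probability tending to one.

The other spikes contribute $O_P(1)$ to $H_k$, so
\[
H_k=n(1+e+b)+O_P(1),\qquad m-H_k=n(y-e-b)+O_P(1).
\]
By Weyl's inequality and $n\le p=o_P(\psi_k)$,
\[
\gamma_1=\frac{1+O_P(1/n)}y+\frac{e+O_P(1/n)}{y^2},\qquad\gamma_2=1-e+O_P(1/n).
\]
For the post-hoc correction, $y\to1$ by assumption. For the prior calibration, the last display shows that the positive solution of $\gamma_1=\gamma_2$ also satisfies $y\to1$ in probability. In both cases,
\begin{align*}
\frac{\gamma_1}{\gamma_2}(m-H_k)-H_k
&=\frac n{1-e}\Big[e^2(1-y^{-2})-b\Big\{\frac{y+e}{y^2}+1-e\Big\}\Big]+O_P(1)\\
&=-2nb\{1+o_P(1)\}+O_P(1),
\end{align*}
where we used $e^2\le b$.

Since $m/n\to2$, Theorem \ref{thm:cond} applies, and its Kolmogorov bound is $o_P(1)$. We conclude that
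\[
\frac{\psi_k}{\lambda_k^{\rm adj}(\Sigma)}-\frac{\psi_k}{\lambda_{0,k}}
=-2nb\{1+o_P(1)\}+\sqrt{2n}\,\big[\{1+o_P(1)\}Z_k-T_k+o_P(1)\big],
\]
where the $o_P(1)$ terms depend only on the data. Dividing by $-\psi_k/\lambda_k^{\rm adj}(\Sigma)=-n\{1+o_P(1)\}$ gives the expansion with $B_n=2b\{1+o_P(1)\}$. The interval covers $\lambda_{0,k}$ exactly when $T_k+\sqrt{2n}\,b\{1+o_P(1)\}$ lies between $-z+o_P(1)$ and $z+o_P(1)$. Since $T_k$ is asymptotically $N(0,1)$ and $b\asymp d_n^2$, both limits follow.
\end{proof}

\end{document}
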